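\documentclass[11pt,a4paper]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,top=3.5cm,right=3cm,bottom=3.5cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\begin{document}

\title{Two-Term Asymptotics for the Size of Local Linearizations that Approximate Nonlinear Eigenvalue Problems with Branch Points}
\author{Claude}
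\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonlinear eigenvalue problem $T(\la)v=0$ is often solved in a target set $\Sigma$ through a linear polynomial system matrix whose transfer function approximates $T(\la)$ uniformly in $\Sigma$. This paper determines how small such a local linearization can be when the error is at most $\eps$. We assume that $\Sigma$ is a closed Jordan domain with piecewise analytic boundary and no cusps, and that $T$ is continuous in $\Sigma$, holomorphic inside, and algebraic. More generally, $T$ may be any such matrix that can be continued along all paths avoiding a finite set and whose singularities on $\partial\Sigma$ are given by real powers. We prove that the least size is $\kappa_2\log^2(1/\eps)+\kappa_1\log(1/\eps)+o(\log(1/\eps))$. The constant $\kappa_2$ is given explicitly by the angles of $\Sigma$ and by the local Smith forms of the jumps of $T$ at the branch points on $\partial\Sigma$. The constant $\kappa_1$ is given by a minimum energy problem. If $T$ is square and has no eigenvalues on $\partial\Sigma$, the same size suffices to reproduce exactly its eigenvalues in $\Sigma$ with their partial multiplicities. If $T$ branches on $\partial\Sigma$, the result gives strong asymptotics $Ce^{-c\sqrt n}$ for best rational approximation of McMillan degree $n$, and the asymptotic factor lost by the best pencils of basic NLEIGS type.
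\end{abstract}

\maketitle

\section{Introduction}

Many methods for a nonlinear eigenvalue problem (NLEP) $T(\la)v=0$ replace $T(\la)$ by a rational matrix $R(\la)$ that is accurate in a target set $\Sigma$, and then compute the eigenvalues of a pencil built from $R(\la)$ \cite{GT,nleigs,Lietaert}. Dopico, Marcaida, Quintana and Van Dooren \cite{DMQV} gave the second step a rigorous basis with their theory of local linearizations. They showed that pencils used in practice, among them the NLEIGS pencils of \cite{nleigs}, are polynomial system matrices in the sense of Rosenbrock \cite{Rosen} that are minimal in $\Sigma$. Hence these pencils carry the local Smith--McMillan form of $R(\la)$ at every point of $\Sigma$.

Once the pencils are recognized as members of one class, it makes sense to look for the best member. How small can a linear system matrix be if its transfer function is within $\eps$ of $T$ in $\Sigma$? Up to a bounded amount, the answer is the least McMillan degree of an approximant with error $\eps$. The question is most pressing when $\Sigma$ reaches a branch point of $T$, as happens when eigenvalues close to a cutoff frequency are wanted, because the pencils are then much larger.

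Let us review what is known for scalar functions. Suppose first that the branch points lie outside $\Sigma$. Gonchar and Rakhmanov \cite{GR}, building on work of Stahl \cite{Stahl85}, proved that the least degree is asymptotic to $\log(1/\eps)$ times half of a minimal condenser capacity; see \cite{BSY} for a recent account. If a branch point belongs to $\Sigma$, convergence is only root-exponential, as Newman discovered \cite{Newman}. For $\la^\alpha$ on $[0,1]$, Ganelius \cite{Ganelius} found the exponent, and Stahl \cite{Stahl03} proved that the best error of degree $n$ is asymptotic to
\begin{equation}\label{eq:stahl}
4^{1+\alpha}|\sin\pi\alpha|\,e^{-2\pi\sqrt{\alpha n}} .
\end{equation}
Orders of magnitude are known for classes of Markov functions \cite{Pek}. On domains with corners, root-exponential upper bounds are obtained with exponentially clustered poles \cite{GoTr,HHT,TNW}. We do not know of an analogue of \eqref{eq:stahl} for general algebraic functions or for general domains.

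Less is known for matrices. Algorithms are compared in \cite{GG}, and existence and optimality conditions for minimax approximants with a common denominator are studied in \cite{ZZ}. In a disc or a half-plane, Hankel norm approximation \cite{Glover} bounds the error of McMillan degree $n$ between a Hankel singular value and a multiple of a tail sum of these values. It does not evaluate them. Moreover, under root-exponential decay the two bounds differ by a factor of order $\sqrt n$.

Our main result, Theorem \ref{th:main}, applies to closed Jordan domains $\Sigma$ with piecewise analytic boundary and no cusps. It covers a class of matrices that contains every algebraic matrix continuous in $\Sigma$ and holomorphic inside, whether square or rectangular, regular or singular. It states that the least size is
\begin{equation}\label{eq:intro}
\Bigg(\sum_{a}\frac{1}{2\pi\theta_a}\sum_j\frac1{\beta_{a,j}}\Bigg)\log^2\frac1\eps+\kappa_1\log\frac1\eps+o\Big(\log\frac1\eps\Big).
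\end{equation}
Here $a$ runs over the branch points on $\partial\Sigma$, $\theta_a$ is the exterior angle of $\Sigma$ at $a$, and the $\beta_{a,j}$ are the invariant orders at $a$ of the jump of $T$. Thus, local Smith forms govern the size of a linearization as well as its spectral content. The constant $\kappa_1$ is global, and is given by a renormalized minimum energy problem for flags of holomorphic subspaces. When the leading coefficient is positive, knowing the second term is equivalent to knowing the best error up to a factor $1+o(1)$, which is the precision of \eqref{eq:stahl}. For instance, we obtain that the best error for $(1-\la)^\alpha$ in the unit disc, with $\alpha>0$ not an integer, is asymptotic to $2\cdot4^\alpha|\sin\pi\alpha|\,e^{-\pi\sqrt{2\alpha n}}$.

The proof does not use orthogonal polynomials. Its central object is the Wiener--Masani spectral factor \cite{WM} of a boundary weight that penalizes the distance to the graph of $T$. Several ideas come from earlier work. Near a branch point we use a device of Newman type \cite{Newman}, with the tapered density of poles explained in \cite{TNW}. The limit of the spectral factors is identified through Lemma \ref{lem:weights}, which is a version for vector spaces of a lemma of Eremenko and Sodin \cite{ES}; we prove it by sup-convolution, a standard tool for viscosity solutions \cite{CIL}. The energy problem is suggested by harmonic maps into buildings \cite{GS}, although we use no result of that theory.

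The paper is organized as follows. Section \ref{sec:prel} collects the tools, and Section \ref{sec:main} states the main theorem. The spectral factors are constructed in Section \ref{sec:factor}, and their limit is studied in Section \ref{sec:limit}. Section \ref{sec:proof} contains the matching lower and upper bounds. Section \ref{sec:appl} applies the theorem to fractional powers and to NLEIGS pencils, and Section \ref{sec:con} lists some open problems. One proof is given in an appendix.

\section{Preliminaries}\label{sec:prel}

We write $\Ch=\C\cup\{\infty\}$ and $s^+=\max(s,0)$. The spectral norm is $\|\cdot\|$, and $\|\cdot\|_\Sigma$ is its supremum over $\Sigma$. The Euclidean norm of the vector of maximal minors of a matrix $X$ is denoted by $\vol X$.

\subsection{System matrices and McMillan degree}

The pole degree of a meromorphic matrix $R$ at a point of $\Ch$ is the sum of its pole partial multiplicities there. It equals the largest order of a pole of a minor of $R$ at that point \cite{Kailath}. Therefore it depends only on the principal part of $R$. If $R=PQ^{-1}$ with $P,Q$ holomorphic, it is at most the order of vanishing of $\det Q$. The McMillan degree $\deg R$ of a rational matrix is the sum of its pole degrees over $\Ch$.

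A linear polynomial system matrix is a partitioned pencil
\[
\mathcal L(\la)=\begin{bmatrix}\mathcal L_{11}(\la)&\mathcal L_{12}(\la)\\ \mathcal L_{21}(\la)&\mathcal L_{22}(\la)\end{bmatrix}\in\C[\la]^{(n+p)\times(n+m)}
\]
whose $n\times n$ state matrix $\mathcal L_{11}$ is regular. Its transfer function is $R=\mathcal L_{22}-\mathcal L_{21}\mathcal L_{11}^{-1}\mathcal L_{12}$. It is minimal in $\Sigma$ if its first block row and its first block column have rank $n$ at each point of $\Sigma$. In that case it is a linearization of $R$ in $\Sigma$, and its elementary divisors in $\Sigma$ are the zero elementary divisors of $R$ in $\Sigma$ \cite[Sections 3 and 4]{DMQV}.

\begin{deff}[$\eps$-linearization]
Let $T:\Sigma\to\C^{p\times m}$ be bounded. An $\eps$-linearization of $T$ in $\Sigma$ is a linear polynomial system matrix, minimal in $\Sigma$, whose transfer function satisfies $\|T-R\|_\Sigma\le\eps$. Its size is the order $n$ of its state matrix. The least size of an $\eps$-linearization is denoted by $n_T(\eps)$.
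\end{deff}

The general definition in \cite{DMQV} also allows transfer functions that are merely equivalent to $R$ in $\Sigma$. We exclude this freedom, since otherwise a canonical pencil listing the eigenvalues in $\Sigma$ would qualify.

\begin{lem}\label{lem:size}
A linear polynomial system matrix of size $n$ has a transfer function with $\deg R\le n+\min(p,m)$. Conversely, a rational matrix $R$ without poles in $\Sigma$ is the transfer function of one of size $\deg R$ that is minimal in $\Sigma$.
\end{lem}

\begin{proof}
The minors of $R$ are, up to sign, minors of $\mathcal L$ divided by $\det\mathcal L_{11}$. All these polynomials have degree at most $n+\min(p,m)$, which gives the first claim. For the second, choose $\la_0\in\C$ that is not a pole. A minimal state-space realization in the variable $1/(\la-\la_0)$ gives
\[
R(\la)=D_0+(\la-\la_0)\,C_0\big(I-(\la-\la_0)A_0\big)^{-1}B_0,
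\]
with $A_0$ of order $\deg R$. The state matrix $I-(\la-\la_0)A_0$ is singular only at poles of $R$.
\end{proof}

\subsection{Subharmonic functions and spectral factors}

We use the following standard facts without further comment; see \cite[Chapter 3]{Horm} and \cite{EG}. A locally uniformly bounded sequence of subharmonic functions has a subsequence that converges almost everywhere (a.e.) to a subharmonic function, and the gradients then converge in $L^1_{\rm loc}$. If a subharmonic function has oscillation $\delta$ in a disc, its Dirichlet integral in the concentric disc of half the radius is $O(\delta^2)$. Two Sobolev functions have equal gradients a.e.\ in the set where they agree. Finite sets are removable for bounded subharmonic functions. In the maximum principle we may ignore finitely many boundary points, and, in a strip, linear growth at infinity is harmless.

\begin{lem}\label{lem:WM}
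Let $B$ be an invertible measurable matrix function on the unit circle, with $\log\|B^{\pm1}\|$ integrable. There is a holomorphic invertible matrix $A$ in the unit disc such that the entries of $A^{\pm1}$ are in the Smirnov class and $A^*A=B^*B$ a.e.\ on the circle. Moreover, $A^*A$ tends to $B^*B$ at each point where $B$ is continuous.
\end{lem}

\begin{proof}
After dividing by a scalar outer function, we may assume that $B$ is bounded. The Wiener--Masani theorem \cite{WM} gives $A\in H^2$ with $A^*A=B^*B$ a.e.\ and $\det A$ outer, so $A^{-1}$ is in the Smirnov class. For a matrix in this class, the logarithm of the norm is at most the Poisson integral of its boundary values. The last claim follows by applying this to $AB(w_0)^{-1}$ and to its inverse, where $w_0$ is a point of continuity.
\end{proof}

Let $\KK$ be a field. A \emph{weight function} on $\KK^N$ is a real function $v\mapsto\varphi_v$ on the nonzero vectors such that $\varphi_{cv}=\varphi_v$ for $c\ne0$ and $\varphi_{v+v'}\le\max(\varphi_v,\varphi_{v'})$. Its sublevel sets, with $0$ added, form a chain of subspaces. The weights $\mu_1\le\dots\le\mu_N$ of a basis adapted to this chain are its \emph{successive minima}. The number $\mu_k$ is the minimum of $\max_i\varphi_{v_i}$ over independent $v_1,\dots,v_k$, and $\mu_1+\dots+\mu_N$ is the minimum of $\sum_i\varphi_{v_i}$ over all bases.

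\begin{lem}\label{lem:weights}
Let $\KK$ be countable. For each nonzero $v\in\KK^N$, let $\varphi_v$ be a subharmonic function with values in $[0,1]$ on a Riemann surface. Suppose that $v\mapsto\varphi_v(\la)$ is a weight function at each point $\la$. Then the sum of its successive minima is subharmonic.
\end{lem}

The proof is given in \ref{app}.

\section{The least size of a local linearization}\label{sec:main}

\subsection{Admissible problems and their jumps}

From now on, $\Sigma\subset\C$ is a closed Jordan domain. Its boundary consists of finitely many regular arcs, analytic up to and including their endpoints, which meet at angles different from $0$ and $2\pi$. We put $D=\Ch\setminus\Sigma$ and $N=p+m$.

\begin{deff}[Admissible matrix]\label{def:adm}
A matrix $T:\Sigma\to\C^{p\times m}$, continuous in $\Sigma$ and holomorphic in its interior, is admissible if there is a finite set $E\subset\Ch$ such that:
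\begin{itemize}
\item[(a)] $T$ can be continued meromorphically along every path in $\Ch\setminus E$ that starts in the interior of $\Sigma$;
\item[(b)] near each $a\in E\cap\partial\Sigma$, $T$ is a finite sum $\sum_i(\la-a)^{\alpha_i}T_i(\la)$, with real $\alpha_i\ge0$ and $T_i$ holomorphic at $a$.
\end{itemize}
\end{deff}

For algebraic entries, (a) is automatic and (b) follows from Puiseux's theorem.

Fix a finite set $\cA\subset\partial\Sigma$ that contains $E\cap\partial\Sigma$ and has at least two points. For $a\in\cA$, let $\theta_a\in(0,2\pi)$ be the angle of $D$ at $a$. Continuing $T$ into $D$ across the two boundary arcs that end at $a$ gives two matrices $T_-$ and $T_+$ near $a$. The \emph{jump} at $a$ is $J_a=T_+-T_-$. We denote its normal rank by $r_a$, and put $\bar r=\sum_a r_a$. Note that $r_a=0$ if and only if $T$ is holomorphic at $a$. We omit the index $a$ when the point is fixed.

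\begin{lem}[Local Smith form of the jump]\label{lem:smith}
There are numbers $0<\beta_1\le\dots\le\beta_r$ and $\gamma_1,\dots,\gamma_r>0$ such that, near $a$ in any sector of bounded argument,
\[
J=U\diag\big(\gamma_1(\la-a)^{\beta_1},\dots,\gamma_r(\la-a)^{\beta_r},0_{(p-r)\times(m-r)}\big)V,
\]
where $U$ and $V$ are holomorphic and tend to unitary matrices as $\la\to a$.
\end{lem}

\begin{proof}
A nonzero quotient of scalar sums as in Definition \ref{def:adm}(b) is asymptotic to a nonzero multiple of a real power of $\la-a$. Hence Gaussian elimination, with a pivot of least order at each step, gives $J=U_1\Lambda V_1$. Here $\Lambda=\diag((\la-a)^{\beta_j},0)$, and $U_1,V_1$ have invertible limits. Also $\beta_1>0$, because $J\to0$.

Write $U_1(a)=Q_1R_1$, with $Q_1$ unitary and $R_1$ upper triangular. Since the $\beta_j$ are nondecreasing, $R_1\Lambda=\Lambda R_1'$, where $R_1'$ has an invertible limit. So we may assume that $U_1(a)$ is unitary. Next write $V_1(a)=R_2Q_2$, with $R_2$ lower triangular and $Q_2$ unitary. Then $\Lambda R_2=R_2'\Lambda$, where the limit of $R_2'$ is invertible and block diagonal with respect to the groups of equal $\beta_j$. Singular value decompositions of these blocks finish the proof.
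\end{proof}

Thus, the nonzero singular values of $J_a$ are asymptotic to $\gamma_{a,j}|\la-a|^{\beta_{a,j}}$. We call the $\beta_{a,j}$ the \emph{invariant orders} of the jump.

\subsection{Gaps, collars and weighted flags}

For $a\in\cA$, let $\zeta=x+iy$ map $D$ conformally onto the strip $0<y<\pi$ and send $a$ to $x=+\infty$. The behaviour of conformal maps at a corner \cite[Theorem 3.9]{Pom} gives
\begin{equation}\label{eq:corner}
\la-a=\varrho_a\, e^{i\phi_a}e^{-\theta_a\zeta/\pi}(1+o(1)),\qquad x\to+\infty,
\end{equation}
with $\varrho_a>0$ and $\phi_a$ real. The \emph{gap} at $a$ is the set $\{x>0\}$. By adding real constants to the coordinates, we make the gaps small, with disjoint closures that do not meet $E\cap D$. We put $x=0$ outside the gaps.

By Schwarz reflection, $\la(\zeta)$ extends injectively to $x\ge0$, $-2y_0\le y\le\pi+2y_0$, for some $0<y_0<1$. The two added strips are mapped into $\Sigma$, and \eqref{eq:corner} remains true. We label the branches so that $T=T_-$ for $y\le0$ and $T=T_+$ for $y\ge\pi$. After absorbing a diagonal factor in $U$, Lemma \ref{lem:smith} reads
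\begin{equation}\label{eq:smith}
J=U\diag(d_1,\dots,d_r,0)V,\quad d_j=e^{c_j-b_j\zeta},\quad b_j=\frac{\theta\beta_j}{\pi},\quad c_j=\log(\gamma_j\varrho^{\beta_j}).
\end{equation}
The gaps are taken so small that $U^{\pm1}$, $V^{\pm1}$ and $T_\pm$ are holomorphic and bounded in the enlarged half-strips.

For each arc $I$ of $\partial\Sigma\setminus\cA$, let $u+ig_I$ map $D$ conformally onto the strip $0<g_I<\pi$, with $I$ going onto the real axis. Put $g=\min_Ig_I$. For a small fixed $t_0<1/2$, the \emph{collar} $\{g<t_0\}$ is a disjoint union of infinite strips with coordinates $u+ig$. It does not meet $E$, and $T$ has a bounded holomorphic continuation to it, which we still denote by $T$. The exponentials of any two of these strip coordinates are related by a M\"obius map. Hence, in the part of the collar inside a gap,
\begin{equation}\label{eq:coord}
g=\min(y,\pi-y)+O(e^{-x}),\qquad u=\pm x+\text{const}+O(e^{-x}),
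\end{equation}
and these relations may be differentiated. We write $Y=\left[\begin{smallmatrix}T\\ I_m\end{smallmatrix}\right]$. Its column space is the \emph{graph} of $T$.

\begin{deff}[Weighted flag]\label{def:flag}
A weighted flag for $T$ consists of the following data.
\begin{itemize}
\item[(a)] Continuous functions $0\le\mu_1\le\dots\le\mu_N\le1$ of class $W^{1,2}_{\rm loc}$ in $D\setminus E$, with $\sum_i\mu_i=p$.
\item[(b)] For $1\le k<N$, a holomorphic map $W_k$ from the open set $\{\mu_k<\mu_{k+1}\}$ to the Grassmannian of $k$-dimensional subspaces of $\C^N$. We require $W_k\subset W_l$ wherever both are defined and $k<l$.
\end{itemize}
In addition, $\mu_i=O(g)$ for $i\le m$, $1-\mu_i=O(g)$ for $i>m$, and $W_m$ is the graph of $T$ wherever $g$ is less than some positive constant.
\end{deff}

Let $\rho_X$ be the continuous function of $x$ that equals $1$ for $x\le X-\frac12$, equals $0$ for $x\ge X+\frac12$, and is linear in between. The \emph{energy} of a weighted flag is
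\[
\cE(\mu)=\liminf_{X\to\infty}\left(\frac1{2\pi}\int_D\rho_X|\nabla\mu|^2-\frac{\bar rX}{\pi^2}\right),\qquad |\nabla\mu|^2=\sum_{i=1}^N|\nabla\mu_i|^2 .
\]
We denote by $\cE_{\min}$ its infimum over all weighted flags for $T$.

\subsection{The main theorem}

\begin{theo}\label{th:main}
Let $\Sigma$ be as above and let $T$ be admissible. Then $\cE_{\min}$ is finite and attained. Define
\[
\kappa_2=\sum_{a\in\cA}\sum_{j=1}^{r_a}\frac1{2\pi\theta_a\beta_{a,j}},\qquad
\kappa_1=\cE_{\min}+\sum_{a\in\cA}\sum_{j=1}^{r_a}\frac{\log\big(\gamma_{a,j}\varrho_a^{\beta_{a,j}}\big)}{\pi\theta_a\beta_{a,j}} .
\]
The following statements hold as $\eps\to0$.
\begin{itemize}
\item[\rm(a)] $n_T(\eps)=\kappa_2\log^2(1/\eps)+\kappa_1\log(1/\eps)+o(\log(1/\eps))$.
\item[\rm(b)] Suppose that $p=m$ and that $\det T\ne0$ on $\partial\Sigma$. Then the formula in {\rm(a)} also gives the least size of an $\eps$-linearization whose eigenvalues in $\Sigma$ are exactly those of $T$, with the same partial multiplicities.
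\end{itemize}
\end{theo}

Adding a real constant to a coordinate $\zeta$ changes the two terms of $\kappa_1$ by opposite amounts. So any such translate may be used to compute $\kappa_1$. By Lemma \ref{lem:size}, part (a) can be inverted as follows.

\begin{cor}\label{cor:error}
Under the hypotheses of Theorem \ref{th:main}, let $e_n(T)=\inf\{\|T-R\|_\Sigma:\deg R\le n\}$. If $T$ has a branch point on $\partial\Sigma$, then
\[
e_n(T)=(1+o(1))\;e^{\kappa_1/(2\kappa_2)}\;e^{-\sqrt{n/\kappa_2}} .
\]
Otherwise $e_n(T)^{1/n}\to\exp(-1/\cE_{\min})$, where the limit is $0$ if $\cE_{\min}=0$.
\end{cor}

\begin{rem}
For $p=m=1$, a weighted flag is a function $\mu_2-\mu_1$ with boundary value $1$, together with a single-valued continuation of $T$ to the set where this function is positive. Moreover, $|\nabla\mu|^2=\frac12|\nabla(\mu_2-\mu_1)|^2$. If $\bar r=0$, this is the Dirichlet form of the minimal capacity problem of \cite{GR,Stahl85}, including the factor $\frac12$.
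\end{rem}

\section{Spectral factors adapted to the problem}\label{sec:factor}

In Sections \ref{sec:factor}--\ref{sec:proof}, $L$ is large and
\[
\eps=e^{-L},\qquad M=L^{1/4},\qquad X_L=10\log L,\qquad \tau=\sqrt M/L .
\]
Positive constants $C$ and $c$ do not depend on $L$ and may change from line to line.

\subsection{A model in the gaps}

Fix a gap. For $j\le r$ and $|y|\le2\pi$, define
\[
\ell_j(\zeta)=L+c_j-b_j\zeta,\qquad \omega_j(\zeta)=M\log\big(1+e^{\ell_j(\zeta)/M}\big)+Me^{-\zeta/M},
\]
\[
\psi_j^+(\zeta)=\frac i\pi\int_0^\infty\omega_j(\zeta+s)\,ds,\qquad \psi_j^-=\omega_j-\psi_j^+,\qquad q_j=e^{-\psi_j^-}+e^{-\psi_j^+} .
\]
In all estimates, $\ell_j$ and $\omega_j$ stand for the real numbers $\ell_j(x)$ and $\omega_j(x)$. Thus $|d_j|=\eps e^{\ell_j}$, and $\omega_j$ is a smooth majorant of $\ell_j^+$:
\begin{equation}\label{eq:omega}
\ell_j^++(M-x)^+\le\omega_j\le\ell_j^++2M,\qquad \omega_j\ge M/4\ \text{ if }\ \ell_j\ge-M .
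\end{equation}
Differentiation gives $|\omega_j''(\zeta)|\le C\delta_j$, where $\delta_j=\min(1/M,\omega_j/M^2)$. Hence, by Taylor's formula in $y$,
\begin{equation}\label{eq:psi}
\re\psi_j^+=\frac y\pi\,\omega_j+O(\delta_j),\qquad \re\psi_j^-=\Big(1-\frac y\pi\Big)\omega_j+O(\delta_j).
\end{equation}
Let $x_j$ be the zero of $\ell_j$, and let $x_j'=x_j+2b_j^{-1}M\log L$. For $x\le x_j'$ we have $\omega_j\ge L^{-2}$, and for $x\ge x_j'$ we have $\psi_j^\pm=O(1/L)$. Together with \eqref{eq:psi}, this gives
\begin{equation}\label{eq:q}
\big|e^{-\psi_j^\pm}/q_j\big|\le CL^2\qquad\text{if }\ |y-\pi/2|\ge\pi/4\ \text{ or }\ x\ge x_j' .
\end{equation}

For $z=(z_1,z_2)\in\C^p\times\C^m$, put $\xi=U^{-1}(z_1-T_-z_2)$ and $\eta=Vz_2$. We define a holomorphic $N\times N$ matrix $B$ in the enlarged gap by letting $Bz$ have the following four groups of components:
\begin{equation}\label{eq:B}
\begin{aligned}
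&e^{\psi_j^-}\xi_j/d_j\quad(j\le r),&\qquad &e^{\psi_j^+}(\eta_j-\xi_j/d_j)\quad(j\le r),\\
&e^{L+M}\xi_j\quad(r<j\le p),&&\eta_j\quad(r<j\le m).
\end{aligned}
\end{equation}
By \eqref{eq:smith}, the $j$th component of $U^{-1}(z_1-T_+z_2)$ is $\xi_j-d_j\eta_j$ for $j\le r$, and $\xi_j$ for $j>r$. So the two sides of a gap play symmetric roles, and we usually discuss only the side $y=0$. On the part of $\partial\Sigma$ outside the gaps we put $Bz=(e^{L+M}(z_1-Tz_2),z_2)$.

The following bounds are read off from \eqref{eq:omega}, \eqref{eq:psi} and \eqref{eq:B}. In the gaps and on $\partial\Sigma\setminus\cA$,
\begin{equation}\label{eq:B1}
\|B^{-1}\|\le C,\quad \log\|B\|\le L+C(M+x),\quad \log|\det B|=pL+O(M+x).
\end{equation}
On $\partial\Sigma\setminus\cA$ we also have
\begin{equation}\label{eq:B2}
\|BY\|\le C,\qquad \big\|[\,I_p\ \ {-T}\,]B^{-1}\big\|\le C\eps\, e^{x-M}.
\end{equation}

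\subsection{The global factor}

Let $\Phi$ map $D$ conformally onto the unit disc, and put $\varpi=\prod_{a\in\cA}(\Phi-\Phi(a))$. Then $x=-\log|\varpi|+O(1)$, so the harmonic extension of the boundary values of $x$ is $x+O(1)$. Lemma \ref{lem:WM}, transported by $\Phi$, gives a holomorphic invertible matrix $A=A_L$ in $D$ with $A^*A=B^*B$ on the boundary. We let $S_k$ be the sum of the logarithms of the $k$ smallest singular values of $A$. It is superharmonic, since $-S_k=\log\|\wedge^kA^{-1}\|$. In the collar we define the subharmonic function $w=\log\vol(AY)$.

\begin{lem}\label{lem:A}
The matrix $A$ has the following properties.
\begin{itemize}
\item[\rm(a)] It satisfies the three bounds \eqref{eq:B1} throughout $D$.
\item[\rm(b)] In the collar, $\log\|AY\|\le C+Cg(L+x)$ and
\[
\log\big\|[\,I_p\ \ {-T}\,]A^{-1}\big\|\le-L-M+C(1+x+gL).
\]
\item[\rm(c)] In the gap at $a$, the matrix $H=AB^{-1}$ satisfies $\log\|H^{\pm1}\|\le CLe^{-x}$. It extends holomorphically to the half-plane $x>0$. There is a unitary matrix $H_a$, depending on $L$, such that $H^{\pm1}=H_a^{\pm1}+O(Le^{-x})$ for $x\ge\log L$.
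\item[\rm(d)] In the gap at $a$, the logarithms of the singular values of $A$ are $L\mu^0_i+O(Le^{-x}+M+x)$. Here $\mu^0$ is the increasing rearrangement of $0$, $y/\pi$, $1-y/\pi$ and $1$, repeated $m-r_a$, $r_a$, $r_a$ and $p-r_a$ times, respectively. In the part of the collar inside this gap, both $S_m$ and $w$ equal $r_aLg/\pi+O(Le^{-x}+M+x)$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows by taking Poisson integrals in \eqref{eq:B1}. Part (b) is the maximum principle in each strip of the collar, with \eqref{eq:B2} on $g=0$ and part (a) on $g=t_0$.

The functions $\log\|H^{\pm1}\|$ are subharmonic, vanish on the sides $y=0,\pi$, and are at most $C(L+x)$. The harmonic measure of the side $x=0$ is $O(e^{-x})$, which gives the first bound in (c). The boundary values of $H$ are unitary, so $H$ extends by the reflection $H(\zeta)=(H(\bar\zeta)^*)^{-1}$, and similarly across $y=\pi$. The extension is $2\pi i$-periodic and satisfies the same bound. It is therefore a holomorphic function of $e^{-\zeta}$, also at $e^{-\zeta}=0$, where its value is unitary. Schwarz's lemma in $|e^{-\zeta}|\le1/L$ completes (c).

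For (d), we may replace $A$ by $B$ because of (c). The matrix $B$ is the diagonal matrix of the exponential factors in \eqref{eq:B} times a matrix whose norm and inverse norm are $e^{O(1+x)}$. Now use \eqref{eq:psi} and $\omega_j=L+O(M+x)$. Finally, $\xi=0$ on the graph of $T_-$, so $\log\vol(BY)=\sum_j\re\psi_j^++O(1)$ in the strip of the collar along $y=0$.
\end{proof}

\section{The limit of the spectral factors}\label{sec:limit}

For a subspace $W\subset\C^N$, we write $\vol(A|W)$ for $\vol(AX)$, where the columns of $X$ are an orthonormal basis of $W$.

\begin{prop}\label{prop:limit}
Every sequence $L\to\infty$ has a subsequence for which there is a weighted flag $(\mu,W_k)$ with the following properties, where $s_k=\mu_1+\dots+\mu_k$.
\begin{itemize}
\item[\rm(a)] $S_k/L\to s_k$ a.e., and $s_k$ is superharmonic. In the gaps, $\mu=\mu^0+O(e^{-x})$.
\item[\rm(b)] For a.e.\ $\la$ there is a map $W\mapsto\mathcal S(W)$ from subspaces of $\C^N$ to subsets of $\{1,\dots,N\}$ that preserves inclusions, satisfies $|\mathcal S(W)|=\dim W$, and is such that
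\[
L^{-1}\log\vol(A(\la)|W)\longrightarrow\sum_{i\in\mathcal S(W)}\mu_i(\la).
\]
\item[\rm(c)] If $W$ depends holomorphically on $\la$ in an open set, the limit in {\rm(b)} agrees a.e.\ with a bounded subharmonic function $\varphi_W$. In $\{\mu_k<\mu_{k+1}\}$ we have $\varphi_{W_k}=s_k$, and this function is harmonic there.
\end{itemize}
\end{prop}

\begin{proof}
Each branch of $T$ defines a meromorphic matrix on the universal cover of $D\setminus E$. Let $\KK$ be the field generated over $\mathbb Q$ by the entries of all branches. It is countable and invariant under deck transformations.

Let $v\in\KK^N$ be nonzero. Locally, $v$ is a meromorphic multiple of a holomorphic vector without zeros. Hence $L^{-1}\log(\|Av\|/\|v\|)$ differs locally by $O(1/L)$ from a subharmonic function. By Lemma \ref{lem:A}(a) and a diagonal argument, along a subsequence all these functions converge a.e.\ to subharmonic functions $\varphi_v$ with values in $[0,1]$. The relations defining a weight function hold a.e., and so everywhere, because their two sides are subharmonic. Let $\mu_i(\la)$ be the successive minima. They are invariant under deck transformations, so they are functions on $D\setminus E$. They are upper semicontinuous, being infima of upper semicontinuous functions.

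By Lemma \ref{lem:weights}, $s_N$ is subharmonic. Hadamard's inequality and $L^{-1}\log|\det A|\to p$ give $s_N\ge p$. In the collar, Lemma \ref{lem:A}(b) shows that the columns of $Y$ have weight at most $Cg$. Hence $\mu_m\le Cg$ and $s_N\le p+Cg$. The maximum principle now yields $s_N\equiv p$. Upper semicontinuous functions with a constant sum are continuous, so every $\mu_i$ is continuous. Also $\sum_{i>m}(1-\mu_i)=s_m=O(g)$.

Suppose that $\mu_k(\la_0)<\mu_{k+1}(\la_0)$. The vectors with $\varphi_v(\la_0)<\mu_{k+1}(\la_0)$ span a subspace of $\KK^N$ of dimension $k$. The vectors of a basis of it satisfy $\varphi_v<\mu_{k+1}$ near $\la_0$, by semicontinuity. So this subspace is locally independent of $\la_0$. Evaluating it defines a holomorphic map $W_k$ into the Grassmannian, which descends to $D\setminus E$. These maps are nested, and $W_m$ is the graph of $T$ for small $g$.

As $\KK$ is countable, for a.e.\ $\la$ all the above limits exist, and every basis of $\KK^N$ evaluates to a basis of $\C^N$. At such a point take an adapted basis $v_1,\dots,v_N$. The vectors $e^{-L\mu_i}Av_i$ have norm $e^{o(L)}$, and their determinant has modulus $e^{o(L)}$ because $s_N=p$. Thus
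\[
A(\la)=Z_L\diag(e^{L\mu_1},\dots,e^{L\mu_N})\,[v_1(\la)\ \cdots\ v_N(\la)]^{-1},\qquad \log\|Z_L^{\pm1}\|=o(L).
\]
This gives $S_k/L\to s_k$. Hence $s_k$ is bounded and superharmonic, and so it is in $W^{1,2}_{\rm loc}(D)$. Lemma \ref{lem:A}(d) gives the rest of (a). The same formula gives (b), where $\mathcal S(W)$ is the set of indices $i$ at which $\dim(W\cap\operatorname{span}(v_1(\la),\dots,v_i(\la)))$ increases.

Finally, a local holomorphic basis of $W$ shows that $L^{-1}\log\vol(A|W)$ is subharmonic up to $O(1/L)$. Since $\mathcal S(W_k)=\{1,\dots,k\}$, part (c) follows.
\end{proof}

We fix such a subsequence. We also fix $t\in(0,t_0/2)$ so small that $W_m$ is the graph of $T$ for $g<2t$, and such that $S_m/L$ and $w/L$ tend to $s_m$ a.e.\ on the lines $g=t$. This is possible by Fubini's theorem.

\begin{prop}\label{prop:energy}
The weighted flag of Proposition \ref{prop:limit} has minimal energy, and
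\begin{equation}\label{eq:nu}
\cE_{\min}=\lim_{X\to\infty}\left(\frac1{2\pi t}\int_{g=t}\rho_Xs_m\,du-\frac{\bar rX}{\pi^2}\right).
\end{equation}
\end{prop}

\begin{proof}
In the collar, $s_m=r_ag/\pi+O(e^{-x})$ inside the gap at $a$, and each gap meets the lines $g=t$ in two ends. So the limit in \eqref{eq:nu} exists and is finite; call it $\nu$. The function $s_m$ is harmonic for $0<g<2t$ and vanishes on $g=0$. It extends by reflection, and $\partial_us_m=O(e^{-x})$ for $g\le t$. Put
\[
\nu_X=\frac1{2\pi}\int_{g=0}\rho_X\,\partial_gs_m\,du .
\]
Green's formula for $s_m$ and $t-g$ in $0<g<t$ shows that $\nu_X-\bar rX/\pi^2\to\nu$.

Since $s_k-(k-m)^+=O(g)$, the mean of $|\nabla\mu|^2$ is bounded over discs of the collar whose radius is a small fixed multiple of the value of $g$ at the centre. Hence, in the coordinates $u+ig$,
\begin{equation}\label{eq:cacc}
\int_{u_0<u<u_0+1,\ g<\sigma}|\nabla\mu|^2\le C\sigma
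\end{equation}
for all $u_0$ and all small $\sigma$. In a gap, the translates $s_k(\cdot+X)$ converge uniformly to functions of $y$. Their gradients converge in $L^1_{\rm loc}$, so \eqref{eq:cacc} gives
\begin{equation}\label{eq:ends}
\int_{|x-X|<1/2}|\partial_x\mu|\,dx\,dy\longrightarrow0\qquad(X\to\infty).
\end{equation}

Let $(\mu',W_k')$ be a weighted flag with $\int\rho_X|\nabla\mu'|^2<\infty$ for all $X$. Put $f_k=\mu'_{k+1}-\mu'_k$, and $\varphi_k=\varphi_{W_k'}$ in $\{f_k>0\}$. By Proposition \ref{prop:limit}(b), at a.e.\ point there is a permutation $\varsigma$ such that $\varphi_k=\sum_{i\le k}\mu_{\varsigma(i)}$ whenever $f_k>0$. The same relations hold for the gradients a.e. Also, $\nabla f_k=0$ a.e.\ in $\{f_k=0\}$, and $\sum_i\nabla\mu_i=0$. Summation by parts therefore gives
\[
-\sum_k\nabla f_k\cdot\nabla\varphi_k=\sum_i\nabla\mu_i'\cdot\nabla\mu_{\varsigma(i)}\le\tfrac12\big(|\nabla\mu|^2+|\nabla\mu'|^2\big).
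\]

Let $\chi=\rho_X\min(g/\sigma,1)$. The function $\chi f_k$ is nonnegative and belongs to $W^{1,2}_0$ of the open set where it is positive. To see this, replace it by $(\chi f_k-\delta)^+$, cut it off near the finite set $E$, which has capacity zero, and let $\delta\to0$. Since $\varphi_k$ is subharmonic with square integrable gradient in that set, $\int\nabla(\chi f_k)\cdot\nabla\varphi_k\le0$. Therefore
\[
\sum_k\int f_k\nabla\chi\cdot\nabla\varphi_k\le\frac12\int\chi\big(|\nabla\mu|^2+|\nabla\mu'|^2\big).
\]
For small $g$ we have $\varphi_m=s_m$, $f_m=1+O(g)$, and $f_k=O(g)$ if $k\ne m$. Let $\sigma\to0$ with $X$ fixed. By \eqref{eq:cacc}, the part of the left side that comes from $\nabla g$ tends to $2\pi\nu_X$. The part that comes from $\nabla\rho_X$ is bounded by a multiple of \eqref{eq:ends}. Thus
\[
\nu_X\le\frac1{4\pi}\int\rho_X\big(|\nabla\mu|^2+|\nabla\mu'|^2\big)+o(1)\qquad(X\to\infty).
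\]
If $(\mu',W_k')=(\mu,W_k)$, every inequality above is an equality, by Proposition \ref{prop:limit}(c). Hence $\frac1{2\pi}\int\rho_X|\nabla\mu|^2=\nu_X+o(1)$, and it follows that $\cE(\mu)=\nu\le\cE(\mu')$.
\end{proof}

In particular, the right side of \eqref{eq:nu} does not depend on the subsequence. Define
\[
\mathcal I(f)=\frac1{2\pi t}\int_{g=t,\ x\le X_L}f\,du,\qquad \mathcal J=\frac1{\pi^2}\sum_{a\in\cA}\sum_{j=1}^{r_a}\int_{X_L}^\infty\ell_{a,j}^+\,dx .
\]

\begin{cor}\label{cor:count}
Along the subsequence, for $f=S_m$ and for $f=w$,
\[
\mathcal I(f)+\mathcal J=\kappa_2L^2+\kappa_1L+o(L).
\]
\end{cor}

\begin{proof}
By Lemma \ref{lem:A}(d), $|f/L-r_at/\pi|\le Ce^{-x}+C(M+x)/L$ on the lines $g=t$ inside the gap at $a$. The integral of the last term over $x\le X_L$ tends to zero. Dominated convergence, \eqref{eq:coord} and \eqref{eq:nu} give $\mathcal I(f)=(\cE_{\min}+\bar rX_L/\pi^2)L+o(L)$. On the other hand,
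\[
\int_{X_L}^\infty\ell_j^+\,dx=\frac{(L+c_j)^2}{2b_j}-LX_L+O(\log^2L).
\]
It remains to add these formulas and use \eqref{eq:smith}.
\end{proof}

\section{Lower and upper bounds for the size}\label{sec:proof}

We continue to work along the subsequence fixed in Section \ref{sec:limit}.

\subsection{The lower bound}

\begin{prop}\label{prop:lower}
If $R$ is rational and $\|T-R\|_\Sigma\le\eps$, then $\deg R\ge\mathcal I(S_m)+\mathcal J-o(L)$, uniformly in $R$.
\end{prop}

\begin{proof}
Let $G$ be the sum of the Green functions of $D$ with poles at the poles of $R$, repeated according to the pole degrees. The bounded superharmonic function $\min(g/t,1)$ is the Green potential of the measure $du/(2\pi t)$ on the lines $g=t$. By the symmetry of the Green function,
\begin{equation}\label{eq:deg}
\deg R\ge\frac1{2\pi t}\int_{g=t}G\,du .
\end{equation}
For every minor $\Delta$ of $R$, the function $\log|\Delta|-G$ is subharmonic in $D$. By the maximum principle it is at most $C$.

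\emph{The region $x\le X_L$.} Let $Y_R=\left[\begin{smallmatrix}R\\ I_m\end{smallmatrix}\right]$. The function $\log\vol(AY_R)-G$ is subharmonic. By \eqref{eq:B1} and \eqref{eq:B2}, it is at most $C(M+x)$ on the boundary, and hence in $D$. Since $\log\vol(AY_R)\ge S_m+\log\vol Y_R\ge S_m$, we get $G\ge S_m-C(M+x)$. This region therefore contributes at least $\mathcal I(S_m)-o(L)$ to \eqref{eq:deg}.

\emph{The region $x>X_L$.} Here we need more precision, because the relevant part has length of order $L$. Fix a point $\zeta_*=x_*+iy_*$ of a gap, with $g=t$, $x_*>X_L$ and, by symmetry, $y_*<\pi/2$. Put $K=\{j:\ell_j(x_*)>0\}$, and write $\ell_S=\sum_{j\in S}\ell_j$ for $S\subset K$. Let $\Xi$ be the matrix with entries
\[
\Xi_{ij}=d_i^{-1/2}\big(U^{-1}(R-T_-)V^{-1}\big)_{ij}\,d_j^{-1/2},\qquad i,j\in K .
\]
Let $F_S=\det(\Xi-I_{K\setminus S})$, where $I_{K\setminus S}$ is the diagonal projection onto the indices in $K\setminus S$. Expanding $\det(\Xi-(\Xi-I))$ by columns gives
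\begin{equation}\label{eq:one}
1=\sum_{S\subset K}\pm F_S .
\end{equation}

Recall that $U$ and $V$ tend to unitary matrices. So on $y=0$ the principal minor of $\Xi$ with indices $S'$ has modulus at most $e^{\vartheta(x)-\ell_{S'}}$, where $\vartheta$ is bounded, independent of $L$ and $R$, and tends to $0$ as $x\to\infty$. Since $F_S$ is a signed sum of these minors over $S'\supset S$,
\[
\log|F_S|\le-\ell_S+\vartheta(x)+\sum_{j\in K}\log(1+e^{-\ell_j})\qquad\text{on }y=0 .
\]
On $y=\pi$ the same argument applies to $\Xi-I$, and gives this bound with $\ell_{K\setminus S}$ in place of $\ell_S$. The function
\[
\log|F_S|-G+\Big(1-\frac y\pi\Big)\ell_S+\frac y\pi\,\ell_{K\setminus S}
\]
is subharmonic in the gap, because the $\ell_j$ are affine in $x$, and it is at most $C(L+x)$. The harmonic measure of the half-strip at $\zeta_*$ has density $O(e^{-|x-x_*|})$. Hence the value of this function at $\zeta_*$ is at most
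\[
\epsilon_*=o(1)+C\sum_{j\le r}e^{-c|x_*-x_j|},
\]
uniformly in $x_*>X_L$. Substituting in \eqref{eq:one}, we find at $\zeta_*$ that
\[
G\ge\frac{y_*}\pi\,\ell_K-\epsilon_*-\sum_{j\in K}\log\big(1+e^{-(1-2y_*/\pi)\ell_j}\big).
\]
Here $\ell_K=\sum_j\ell_j^+$. The integrals of the last two terms over $X_L<x_*<\max_jx_j=O(L)$ are $o(L)$, and $G\ge0$ for larger $x_*$. By \eqref{eq:coord}, this region contributes at least $\mathcal J-o(L)$ to \eqref{eq:deg}.
\end{proof}

\subsection{The upper bound}

\begin{prop}\label{prop:upper}
There are rational matrices $R$ with
\[
\deg R\le\mathcal I(w)+\mathcal J+o(L),\qquad \|T-R\|_\Sigma\le(1+o(1))\eps .
\]
Moreover, $T-R=o(\eps)$ uniformly on compact subsets of the interior of $\Sigma$.
\end{prop}

\begin{proof}
We construct a meromorphic approximant in $D$ and then keep its principal parts.

\emph{Step 1: the meromorphic approximant.} For $a\in\cA$, let $F_a$ be the $N\times m$ matrix that sends $v\in\C^m$ to the vector whose four groups of components, ordered as in \eqref{eq:B}, are $v_j$, $v_j$, $0$ and $v_j$. Let $F_*$ be the Lagrange polynomial with $F_*(\Phi(a))=H_aF_a$ for $a\in\cA$. Its coefficients are bounded independently of $L$. For a constant $N\times m$ matrix $Z$, put
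\[
F=F_*(\Phi)+\varpi Z,\qquad \begin{bmatrix}P\\ Q\end{bmatrix}=A^{-1}F,\qquad \widetilde R=PQ^{-1},\qquad h=\log|\det Q| .
\]
Write $A_2=[\,0\ \ I_m\,]A^{-1}$ and $\Theta=(A_2A_2^*)^{-1/2}Q$.

Let $Z$ be a standard complex Gaussian matrix. At each point, $\Theta$ is then a fixed matrix plus $\varpi$ times a standard $m\times m$ Gaussian matrix. The norm of a row of $\Theta^{-1}$ is the reciprocal of the distance from one column of $\Theta$ to the span of the others. Conditioning on those columns gives $\mathbb E\|\Theta^{-1}\|\le C/|\varpi|\le Ce^x$. By Markov's inequality, we can fix $Z$ so that
\begin{equation}\label{eq:Z}
\|Z\|\le L,\qquad \int_{g\in\{\tau,t\},\ x\le X_L+3}\|\Theta^{-1}\|\,du\le L^{11}.
\end{equation}
In particular, $\det Q$ has no zeros on these arcs. By Jensen's inequality, the integral of $\log^+\|\Theta^{-1}\|$ over them is $O(\log^2L)$.

In the collar, $A_2\cdot AY=I_m$. Hence $\|Q^{-1}\|\le\|\Theta^{-1}\|\,\|AY\|$ and $-w\le\log\vol A_2\le-S_m$. Since $h=\log\vol A_2+\log|\det\Theta|$ and $\|\Theta\|\le CL$,
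\begin{equation}\label{eq:h}
-w-m\log^+\|\Theta^{-1}\|\le h\le-S_m+C\log L .
\end{equation}
Also $\widetilde R-T=[\,I_p\ \ {-T}\,]A^{-1}FQ^{-1}$. By Lemma \ref{lem:A}(b), \eqref{eq:Z} and $\tau L=\sqrt M$,
\begin{equation}\label{eq:near}
\int_{g=\tau,\ x\le X_L}\|\widetilde R-T\|\,du\le\eps\, e^{-M/2}.
\end{equation}

\emph{Step 2: the far part of a gap.} For $x\ge X_L-1$, Lemma \ref{lem:A}(c) gives
\[
B\begin{bmatrix}P\\ Q\end{bmatrix}=H^{-1}F=F_a+O(Le^{-x}),
\]
and this formula extends $P$ and $Q$ to the enlarged gap. We solve \eqref{eq:B} for $\xi$ and $\eta$, and use \eqref{eq:q}. If $|y-\pi/2|\ge\pi/4$, or if $x\ge x_j'$ for all $j$, we obtain
\begin{align}
VQ&=D_2\big(I_m+O(L^3e^{-x})\big),\label{eq:farQ}\\
U^{-1}(\widetilde R-T_-)V^{-1}&=D_1\big(\diag(I_r,0)+O(L^3e^{-x})\big)D_2^{-1},\label{eq:farR}
\end{align}
where
\[
D_1=\diag\big((d_je^{-\psi_j^-})_{j\le r},\ \eps e^{-M}I_{p-r}\big),\qquad D_2=\diag\big((q_j)_{j\le r},\ I_{m-r}\big).
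\]
In particular, $\det Q$ does not vanish in this region.

For $y\le0$, formulas \eqref{eq:omega}--\eqref{eq:q} give $\|D_1\|\le C\eps$ and $\|D_2^{-1}\|\le CL^2$. So the remainder in \eqref{eq:farR} contributes $o(\eps)$. The main term is diagonal, with entries $d_j/(1+e^{\psi_j^--\psi_j^+})$. If $\ell_j\ge-M$, then $\omega_j\ge M/4$, and the modulus of this entry is at most $(1+o(1))\eps e^{\ell_j-\omega_j}\le(1+o(1))\eps$. If $\ell_j<-M$, it is at most $CL^2\eps e^{-M}$. Since $U$ and $V$ tend to unitary matrices,
\begin{equation}\label{eq:circ}
\|\widetilde R-T\|\le(1+o(1))\eps\qquad\text{for }x\ge X_L-1\text{ and }y\le0,
\end{equation}
and likewise for $y\ge\pi$.

\emph{Step 3: the rational approximant and its error.} Let $\Gamma$ be the Jordan curve that consists of three kinds of pieces:
\begin{itemize}
\item[(i)] the arcs $\{g=\tau,\ x\le X_L\}$;
\item[(ii)] in each gap, the rays $\{x\ge X_L,\ y=-y_0\}$ and $\{x\ge X_L,\ y=\pi+y_0\}$, which lie in $\Sigma$ and meet at $a$;
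\item[(iii)] the segments of $x=X_L$ that join (i) to (ii).
\end{itemize}
The matrix $T$ is holomorphic inside $\Gamma$. The matrix $\widetilde R$ is meromorphic outside $\Gamma$, has finitely many poles there, all in $D$, and is bounded near $\Gamma$. Let $R$ be the sum of its principal parts outside $\Gamma$ and of its polynomial part at $\infty$. Put
\[
\mathcal C(\la)=\frac1{2\pi i}\oint_\Gamma\frac{T(z)-\widetilde R(z)}{z-\la}\,dz .
\]
By Cauchy's formula, $T-R=\mathcal C$ inside $\Gamma$, and $T-R=(T-\widetilde R)+\mathcal C$ in the part of $\Sigma$ outside $\Gamma$. In view of \eqref{eq:circ}, both claims about the error follow if $\mathcal C=o(\eps)$ uniformly in $\Sigma\setminus\Gamma$.

On the arcs (i) we have $1-|\Phi|\ge L^{-C}$. By Koebe's distortion theorem, their distance to $\Sigma$ is at least $L^{-C}$, and $|dz|\le L^C\,du$ on them. Their contribution is $o(\eps)$ by \eqref{eq:near}.

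The matrix $T-\widetilde R$ is holomorphic near the pieces (ii) and (iii). We may therefore indent them so that they stay at distance at least $\tau/8$ from $\la$ in the coordinate $\zeta$. Then $|dz/(z-\la)|\le CL\,|d\zeta|$, by Koebe's quarter theorem. Near the segments (iii) on the lower side, we have $y\le2\tau$ and $\ell_j-\omega_j\le x-M$. So \eqref{eq:farR} gives $\|T-\widetilde R\|\le\eps e^{-M/2}$ there. Near the lower ray, \eqref{eq:omega} and \eqref{eq:psi} give
\[
|d_je^{-\psi_j^-}|\le C\eps\, e^{\ell_j-\omega_j-y_0\omega_j/(2\pi)}\le C\eps\min(e^{-cM},e^{\ell_j}).
\]
The last $p-r$ rows of \eqref{eq:farR} are $O(\eps e^{-M}L^5e^{-x})$. The upper side is symmetric. Hence (ii) and (iii) contribute at most $L^C\eps e^{-cM}=o(\eps)$.

\emph{Step 4: the degree.} The degree of $R$ is at most the number of zeros of $\det Q$ outside $\Gamma$. By Step 2, such a zero satisfies $g>\tau$ if $x\le X_L$, and $g>t$ if $x>X_L$. Moreover, for a large constant $C_1$, there are no zeros with $x\ge C_1L$, and $h$ is bounded there.

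We use two nonnegative test functions. The first, $\chi_1$, is the product of $\rho_{C_1L+1}$ and the piecewise linear function of $g$ that rises from $0$ at $g=1/L$ to $1$ at $g=t$ and is constant elsewhere. The second, $\chi_2$, is supported in the collar. It is the product of the tent function of $g$ with values $0,1,0$ at $1/L,\tau,t$ and a smooth cutoff $\rho(u)$ with bounded derivatives, equal to $1$ for $x\le X_L+1$ and to $0$ for $x\ge X_L+2$. At each zero to be counted, $\chi_1+\chi_2\ge1$. Since $w$ is subharmonic,
\begin{equation}\label{eq:two}
2\pi\deg R\le\int h\,\Delta\chi_1+\int(h+w)\,\Delta\chi_2 .
\end{equation}

The measure $\Delta\chi_2$ has four parts, which we estimate with \eqref{eq:h}.
\begin{itemize}
\item On $g=1/L$ it is positive, with density $O(1/\tau)$. There $h+w\le C\log L$, by Lemma \ref{lem:A}(a),(b). The contribution is at most $C\tau^{-1}\log^2L=o(L)$.
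\item On $g=\tau$ it is negative, with density $O(1/\tau)$. There $h+w\ge-m\log^+\|\Theta^{-1}\|$, which gives the same bound.
\item On $g=t$ it is positive, with bounded density. The contribution is at most $C(\mathcal I(w)-\mathcal I(S_m))+O(M)$, which is $o(L)$ by Corollary \ref{cor:count}.
\item On the support of $\rho''$ it has a part with bounded area density. There $h+w=O(1)$, by \eqref{eq:farQ} and Lemma \ref{lem:A}(c).
\end{itemize}
So the second integral in \eqref{eq:two} is at most $o(L)$.

The first integral equals
\[
\frac1{t-1/L}\int_{x\le C_1L}\big(h(u+i/L)-h(u+it)\big)\,du+O(1),
\]
summed over the strips of the collar. By \eqref{eq:h}, and because $\mathcal I(w)=O(L\log L)$, the part with $x\le X_L$ is at most $2\pi\mathcal I(w)+o(L)$. For $x\ge X_L$ and $g\le t$, formula \eqref{eq:farQ} gives $h=\sum_j\log|q_j|+o(1)$. By \eqref{eq:coord} and \eqref{eq:omega}--\eqref{eq:q},
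\[
\log|q_j|=\begin{cases}-g\,\omega_j/\pi+o(1),&x\le x_j,\\ O(M),&x_j\le x\le x_j',\\ \log2+o(1),&x\ge x_j'.\end{cases}
\]
We have $M(x_j'-x_j)=o(L)$ and $\int_0^\infty(\omega_j-\ell_j^+)\,dx=O(M^2)=o(L)$. Hence the part with $x\ge X_L$ equals $2\pi\mathcal J+o(L)$. This proves the bound for $\deg R$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Proposition \ref{prop:energy} shows that $\cE_{\min}$ is finite and attained. Put $\Pi(L)=\kappa_2L^2+\kappa_1L$. Every sequence $L\to\infty$ has a subsequence to which Corollary \ref{cor:count} and Propositions \ref{prop:lower} and \ref{prop:upper} apply. By Lemma \ref{lem:size}, for each fixed $\delta>0$ we therefore have
\[
n_T(e^{-L})\ge\Pi(L)-o(L),\qquad n_T(e^{-L+\delta})\le\Pi(L)+o(L),
\]
as $L\to\infty$ through all real values. Since $\Pi(L+\delta)-\Pi(L)=2\kappa_2\delta L+O(1)$ and $\delta$ is arbitrary, part (a) follows.

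For (b), note that $\det T$ has finitely many zeros $\la_i$ in $\Sigma$, all interior. Let $k_i$ be their orders. Take $R$ from Proposition \ref{prop:upper}, and add to it the Hermite polynomial that matches $T-R$ and its first $k_i$ derivatives at each $\la_i$. This polynomial has bounded degree and norm $o(\eps)$. So the resulting matrix $R'$ satisfies the same bounds for the degree and the error. Moreover, $T^{-1}R'=I+O(\la-\la_i)$ near $\la_i$, so $R'$ and $T$ have the same partial multiplicities there. By Rouch\'e's theorem, $\det R'$ has no other zeros in $\Sigma$ when $\eps$ is small. The system matrix of $R'$ given by Lemma \ref{lem:size} is minimal in $\Sigma$, and hence has the same elementary divisors in $\Sigma$. \qed

\section{Application to fractional powers and to NLEIGS pencils}\label{sec:appl}

\subsection{A family with explicit constants}

In the following case the energy problem can be solved in closed form.

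\begin{theo}\label{th:disc}
Let $\Sigma$ be the closed unit disc, and let $T(\la)=\sum_i(1-\la)^{\alpha_i}T_i(\la)$ be a finite sum with $\alpha_i\ge0$ and $T_i\in\C[\la]^{m\times m}$. Suppose that the jump at $1$ has normal rank $m$, and let $\beta_j,\gamma_j$ be as in Lemma \ref{lem:smith}. Then
\[
n_T(\eps)=\sum_{j=1}^m\frac1{2\pi^2\beta_j}\log^2\frac{4^{\beta_j}\gamma_j}{\eps}+o\Big(\log\frac1\eps\Big).
\]
\end{theo}

\begin{proof}
Take $E=\{1,\infty\}$ and $\cA=\{1,-1\}$, and normalize the coordinate at $1$ so that $\varrho_1=4$. Since $\theta_1=\pi$ and $r_{-1}=0$, we must show that $\cE_{\min}=0$.

The equation $(\la-1)^2/(4\la)=\sinh^{-2}(\xi+i\eta)$ identifies $D\setminus[-\infty,-1]$ with the half-strip $\xi>0$, $|\eta|<\pi/2$. The ray $(1,\infty)$ corresponds to $\eta=0$, and $\xi=x+o(1)$ as $\la\to1$. Let $\mu_i=\frac12-|\eta|/\pi$ for $i\le m$, and $\mu_i=\frac12+|\eta|/\pi$ for $i>m$. Let $W_m$ be the graph of the principal branch of $T$. This is a weighted flag with $|\nabla\mu|^2=2m/\pi^2$ in the half-strip, so its energy is $0$.

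Conversely, let $\mu$ be the minimizer from Proposition \ref{prop:limit}. The two branches $T_\pm$ continue to the whole half-strip. Let $\varphi_\pm$ be the functions $\varphi_W$ of their graphs. These graphs are complementary a.e., so Hadamard's inequality for block matrices gives $\varphi_-+\varphi_+\ge m$. Put
\[
\delta_\pm=\big(|\mu|^2-m+2\varphi_\pm\big)^{1/2}.
\]
By Proposition \ref{prop:limit}(b), at a.e.\ point $\delta_\pm$ is the Euclidean distance from $\mu$ to one of the finitely many vectors with $m$ entries $0$ and $m$ entries $1$. Hence $\delta_\pm\in W^{1,2}_{\rm loc}$ and $|\nabla\delta_\pm|\le|\nabla\mu|$. Also $\delta_-^2+\delta_+^2\ge2|\mu|^2\ge m$.

On almost every vertical segment, $\delta_-$ vanishes at one end and $\delta_+$ at the other. So at some point $\delta_-=\delta_+\ge\sqrt{m/2}$. It follows that $\int|\nabla\mu|\,d\eta\ge\sqrt{2m}$, and hence $\int|\nabla\mu|^2\,d\eta\ge2m/\pi$. Integration in $\xi$ gives $\cE_{\min}\ge0$.
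\end{proof}

\begin{example}\label{ex:scalar}
Let $T(\la)=(1-\la)^\alpha$, with $\alpha>0$ not an integer. Then $\beta_1=\alpha$ and $\gamma_1=2|\sin\pi\alpha|$. In the unit disc, Theorem \ref{th:disc} and Corollary \ref{cor:error} give
\[
e_n(T)=(1+o(1))\;2\cdot4^\alpha|\sin\pi\alpha|\;e^{-\pi\sqrt{2\alpha n}} .
\]
\end{example}

\subsection{Pencils with a scalar denominator}

Let $p=m$. The basic NLEIGS pencils studied in \cite[Section 6]{DMQV} have order $mk$. They are built from approximants $P(\la)/q(\la)$, where the matrix polynomial $P$ and the scalar polynomial $q$ have degree at most $k$. The set-valued approximants of \cite{Lietaert} also have a common scalar denominator. Let $k_T(\eps)$ be the least $k$ for which some $P/q$ as above has error at most $\eps$ in $\Sigma$. Thus $mk_T(\eps)$ is a lower bound for the order of a basic NLEIGS pencil, however the nodes, poles and coefficients are chosen.

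\begin{cor}\label{cor:nleigs}
Let $T$ be admissible and square, and suppose that the set $\cA_0$ of its branch points on $\partial\Sigma$ is not empty. Then
\[
\lim_{\eps\to0}\frac{m\,k_T(\eps)}{n_T(\eps)}=
\Bigg(\sum_{a\in\cA_0}\frac{m}{\theta_a\beta_{a,1}}\Bigg)\Bigg/\Bigg(\sum_{a\in\cA_0}\sum_{j=1}^{r_a}\frac1{\theta_a\beta_{a,j}}\Bigg).
\]
The limit is $1$ if and only if, at each $a\in\cA_0$, the jump has normal rank $m$ and all its invariant orders are equal.
\end{cor}

\begin{proof}
Stack the entries of $T$ in a column $\widehat T$. This column is admissible, and its jump at $a\in\cA_0$ has the single invariant order $\beta_{a,1}$. The McMillan degree of a rational column is the least $k$ for which it has the form $P/q$ above. Passing from the spectral norm to the Frobenius norm changes $\log(1/\eps)$ by a bounded amount. Now apply Lemma \ref{lem:size} and Theorem \ref{th:main}(a) to $\widehat T$ and to $T$.
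\end{proof}

\begin{example}
In the unit disc, let
\[
T(\la)=T_0(\la)+(1-\la)^{1/2}\diag(1,0,\dots,0)+(1-\la)^{3/2}I_m,
\]
where $T_0$ is a polynomial matrix. The jump has full rank, so the nonlinear part has no low rank structure to exploit. Its invariant orders are $\frac12,\frac32,\dots,\frac32$. The limit in Corollary \ref{cor:nleigs} is $3m/(m+2)$. For large $m$, every basic NLEIGS pencil is therefore asymptotically almost three times larger than necessary.
\end{example}

\section{Conclusions and future work}\label{sec:con}

For admissible NLEPs in piecewise analytic Jordan domains without cusps, we have found two terms of the least size of a local linearization whose transfer function has a prescribed accuracy. The first term depends only on the angles and on the local Smith forms of the jumps at the boundary branch points. The second depends on the global analytic continuation of the problem. For square problems without boundary eigenvalues, keeping all partial multiplicities changes neither term.

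Several questions remain open. Intervals and other sets without interior are not covered, so Theorem \ref{th:main} does not contain \eqref{eq:stahl}. Logarithmic singularities and complex exponents on the boundary are not covered either. For singular $T$, our approximants need not have the normal rank of $T$, and we do not know the cost of imposing it. Finally, Proposition \ref{prop:upper} is an existence result based on a spectral factorization. It would be useful to turn it into a stable algorithm, and to find out how close methods with matrix denominators \cite{GG} come to the size \eqref{eq:intro}.

\appendix
\section{Proof of Lemma \ref{lem:weights}}\label{app}

The statement is local, so we work in a disc whose closure lies in a coordinate patch. For small $\sigma>0$, define
\[
\varphi_v^\sigma(\la)=\sup_{|h|\le\sigma}\Big(\varphi_v(\la+h)-\frac{|h|^2}{\sigma^2}\Big).
\]
Since $0\le\varphi_v\le1$, allowing larger $h$ would not change the supremum. Hence $\varphi_v^\sigma(\la)+|\la|^2/\sigma^2$ is a supremum of affine functions, and so it is convex. The function $\varphi_v^\sigma$ is a continuous supremum of subharmonic functions, and so it is subharmonic. By upper semicontinuity it decreases to $\varphi_v$ as $\sigma\downarrow0$. At each point, $v\mapsto\varphi_v^\sigma(\la)$ is again a weight function. Let
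\[
s^\sigma(\la)=\min\Big\{\sum_{i=1}^N\varphi^\sigma_{v_i}(\la):\ v_1,\dots,v_N\text{ is a basis of }\KK^N\Big\}.
\]

We claim that $s^\sigma+N|\la|^2/\sigma^2$ is convex. Any two chains of subspaces of $\KK^N$ have a common adapted basis. So, given two points, there is a basis that attains the minimum at both. For this basis, $\sum_i\varphi_{v_i}^\sigma+N|\la|^2/\sigma^2$ is a convex majorant of $s^\sigma+N|\la|^2/\sigma^2$ that agrees with it at the two points. This proves the claim.

By Alexandrov's theorem \cite[Chapter 6]{EG}, a convex function has a second order Taylor expansion at almost every point. Its distributional Hessian is a positive semidefinite measure, whose absolutely continuous part is given by these expansions. Therefore $\Delta s^\sigma$ is a measure with nonnegative singular part.

There are countably many bases, and the sets $\{s^\sigma=\sum_i\varphi_{v_i}^\sigma\}$ cover the disc. At almost every point of one of these sets, the set has density one and both functions have second order expansions. The two expansions must then coincide. Since $\sum_i\varphi_{v_i}^\sigma$ is subharmonic, the absolutely continuous part of $\Delta s^\sigma$ is also nonnegative. Thus $s^\sigma$ is subharmonic.

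Finally, infima commute, so $s^\sigma$ decreases to the sum of the successive minima as $\sigma\downarrow0$. A bounded decreasing limit of subharmonic functions is subharmonic. \qed

\end{document}
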